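\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\pw}[1]{^{\langle #1\rangle}}
\newcommand{\cE}{\mathcal E}

\title{Roots and Functions of Low-Rank Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The power scheme for bilateral random projections (BRP) approximates a power of a matrix and then takes a root of the approximation. We determine how much accuracy survives such a step, in every Schatten $p$-norm. Let $L$ be any rank-$r$ approximation of any rectangular matrix $X$, with error within $1+\epsilon$ of optimal. Let $f$ be a nonnegative operator monotone function, applied to singular values. Then $f(L)$ approximates $f(X)$ within $1+O(\epsilon)$ of optimal for $1\le p\le2$, and within $1+O(\epsilon^{2/p})$ for $2<p<\infty$. In the spectral norm $f(L)$ fails, and the published bounds for the power scheme are false. We give an explicit shrinkage $f_\delta$ that loses nothing: $\|X-L\|\le\delta$ implies $\|f(X)-f_\delta(L)\|\le f(\delta)$. No post-processing of $L$ improves any of the three rates. As a by-product, raising singular values to a power $\theta$ has H\"older constant exactly $2^{1-\theta}$ in the spectral norm, for all $0<\theta<1$.
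\end{abstract}

\section{Introduction}

Nearly optimal low-rank approximations can now be computed in many ways. Two main families are one-pass sketches \cite{CW,TYUC} and power or Krylov iterations \cite{HMT,MM,BCW}. Both need linear access to the matrix being approximated. Often the matrix of interest is instead a function $f(X)$ of the accessible one, such as a root, a polar factor, or $X$ with its singular values clipped. A natural shortcut is to approximate $X$ by a low-rank matrix $L$ and return $f(L)$.

Zhou and Tao \cite{BRP,GoDec} used this shortcut for general rectangular matrices. From bilateral random projections $Y_1=\tilde XA_1$ and $Y_2=\tilde X^TA_2$ of $\tilde X=(XX^T)^qX$, they form
\begin{equation}\label{E:brp}
\tilde L=Y_1\left(A_2^TY_1\right)^{\dagger}Y_2^T
\end{equation}
and take the $(2q+1)$-th root of its singular values. Their analysis asserts that the spectral error of the root is at most the root of the error. The inequality invoked for this step concerns projections of $X$, and the root of $\tilde L$ is in general not one. The assertion turns out to be false (Section \ref{S:case}).

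This paper answers the question behind that step: if $L$ is within $1+\epsilon$ of the best rank-$r$ approximation of $X$, how good an approximation of $f(X)$ can be built from it? We assume nothing about $X$ or about how $L$ was computed. For a class of functions that contains all nonnegative operator monotone ones, the answer is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Schatten norm & Output & Ratio to the optimal error\\
\hline
$1\le p\le2$ & $f(L)$ & $1+O(\epsilon)$\\
$2<p<\infty$ & $f(L)$ & $1+O(\epsilon^{2/p})$\\
$p=\infty$ & $f_\delta(L)$ & $1+\epsilon$\\
\hline
\end{tabular}
\end{center}
Here $\delta$ is a known bound on $\|X-L\|$. The implied constants are absolute, and each exponent is optimal for every root $t^\theta$, $0<\theta<1$. In the Frobenius norm we also cover all nonnegative concave functions and find the best constant.

The closest earlier work is funNystr\"om, due to Persson and Kressner \cite{PK}, and its algorithm-independent analysis by Persson, Meyer and Musco \cite{PMM}. They transfer near-optimality through operator monotone functions when $X$ and $L$ are positive semidefinite. Outside the spectral norm they require $L\preceq X$, and in the Frobenius norm they use a stronger notion of near-optimality. Under these hypotheses their transfer has constant one. Their setting is governed by the inequalities of Birman, Koplienko and Solomyak \cite{BKS} and Ando \cite{Ando}, which give $\|f(X)-f(L)\|\le f(\|X-L\|)$. Without positivity this fails even for scalars of opposite sign.

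For general matrices, roots are known to be H\"older continuous \cite{AP,Ricard}. The sharp constant $2^{1-\theta}$ was found by Joci\'c and Kittaneh \cite{JK} for $\theta=1/(2q+1)$ and by Joci\'c \cite{Jocic} for $\theta\le1/2$. Such estimates lose a constant factor, so they cannot give a $1+\epsilon$ guarantee. Our spectral bound avoids this loss. It also yields the sharp spectral constant for $1/2<\theta<1$, which to our knowledge is new.

\section{Low-rank approximation of matrix functions}

We describe the approximation of $f(X)$ first, and then use it to correct the power scheme.

\subsection{Approximation in closed form}

Let $X=\sum_i\lambda_iu_iv_i^T$ be the SVD of a real $m\times n$ matrix, with $m\ge n$ and $\lambda_1\ge\lambda_2\ge\cdots$. For an odd function $f$, put
\[
f(X)=\sum_if(\lambda_i)u_iv_i^T .
\]
A function given on $(0,\infty)$ is always extended to be odd, with $f(0)=0$. We write $X\pw\theta$ when $f(t)=t^\theta$ for $t>0$.

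Call $f$ \emph{quasi-concave} if, on $(0,\infty)$, it is positive and nondecreasing and $f(t)/t$ is nonincreasing. Every positive concave function is quasi-concave. Call $f\not\equiv0$ \emph{admissible} if it is given by a convergent integral
\begin{equation}\label{E:adm}
f(t)=\alpha t+\int_0^\infty\frac{t}{t^2+s^2}\,w(s)\,ds,\qquad \alpha\ge0,\quad w\ge0\text{ nondecreasing}.
\end{equation}
Admissible functions are quasi-concave: $f(t)/t$ is visibly nonincreasing, and the substitution $s=tu$ shows that $f$ is nondecreasing.

The root $t^\theta$, $0\le\theta<1$, has $\alpha=0$ and $w(s)=\frac2\pi\cos(\frac{\pi\theta}2)s^\theta$. The case $\theta=0$ gives the polar factor. The function $t/(t+\mu)$ has $w(s)=\frac2\pi s^2/(s^2+\mu^2)$. By L\"owner's theorem \cite[Ch.~V]{Bhatia}, every nonnegative operator monotone function on $(0,\infty)$ is a positive mixture of $1$, $t$ and the functions $t/(t+\mu)$. Hence it is admissible unless it is zero.

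In Schatten norms with $p<\infty$ we approximate $f(X)$ by $f(L)$. In the spectral norm we take a number $\delta>0$ with $\|X-L\|\le\delta$ and use $f_\delta(L)$, where
\begin{equation}\label{E:shrink}
f_\delta(t)=\alpha t+\int_\delta^\infty\frac{t\left[w(s)-w(\delta^2/s)\right]}{t^2+\kappa_s^2}\,ds,
\qquad\kappa_s^2=\frac{(s^2+\delta^2)^2}{s^2-\delta^2}.
\end{equation}
Since $\kappa_s\ge s$, we have $0\le f_\delta\le f$ on $[0,\infty)$, so $f_\delta$ is a shrinkage of $f$. If $L$ has rank $r$ and is given in factored form, either output has rank at most $r$. It costs $O((m+n)r^2)$ flops and $r$ scalar evaluations, with no further access to $X$.

\subsection{Power scheme correction}\label{S:power}

Let $\theta=1/(2q+1)$, so that $X=\tilde X\pw\theta$. Draw an $n\times\ell$ standard Gaussian matrix $G$. The updating rule of \cite{BRP} sets $A_2=\tilde XG$ and $A_1=Y_2$, and (\ref{E:brp}) becomes
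\begin{equation}\label{E:proj}
\tilde L=\tilde X\mathcal P,\qquad\mathcal P=\text{the orthogonal projector onto }{\rm range}(\tilde X^T\tilde XG).
\end{equation}
The output in \cite{BRP} is $\tilde L\pw\theta$. We instead draw a second, independent $n\times\ell$ Gaussian matrix $G'$ and return
\begin{equation}\label{E:new}
L=f_\delta\big([\tilde L]_r\big),\qquad f(t)=t^\theta,\qquad
\delta=\frac4{\sqrt\ell}\left\|\tilde XG'-\tilde LG'\right\|+\lambda_{r+1}(\tilde L).
\end{equation}
Here $[\cdot]_r$ is the rank-$r$ truncated SVD. The product $\tilde XG'$ is formed together with $\tilde XG$, so no pass over $X$ is added.

\section{Approximation error bounds}

Write $\|\cdot\|_p$ for the Schatten $p$-norm, $\|\cdot\|=\|\cdot\|_\infty$ for the spectral norm, and $\|\cdot\|_2$ for the Frobenius norm. For a target rank $r<n$, the optimal error $\opt_p(X)$ is the $\ell_p$ norm of $(\lambda_i)_{i>r}$. The letter $C$ denotes absolute constants whose value may change from line to line.

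\begin{theorem}\label{T:spec}
{\rm\textbf{(Spectral error bound)}} Let $f$ be admissible and $\delta>0$. For all matrices $X$ and $L$ of the same size,
\[
\|X-L\|\le\delta\quad\Longrightarrow\quad\|f(X)-f_\delta(L)\|\le f(\delta).
\]
If moreover $\delta\le(1+\epsilon)\opt_\infty(X)$, this error is at most $(1+\epsilon)\opt_\infty(f(X))$.
\end{theorem}

The proof is in Section \ref{S:spec}. No rule based on $L$ and $\delta$ can guarantee less than $f(\delta)$, because $L=0$ is consistent with both $X=\pm\delta uv^T$.

Apply the theorem to $X$ and to $X'$, with $L=(X+X')/2$. The triangle inequality gives
\begin{equation}\label{E:holder}
\|f(X)-f(X')\|\le2f\left(\tfrac12\|X-X'\|\right),
\end{equation}
with equality for $X'=-X$. In particular $\|X\pw\theta-{X'}\pw\theta\|\le2^{1-\theta}\|X-X'\|^\theta$ for all $0<\theta<1$. Some regularity beyond concavity is needed here. The absolute value is not operator Lipschitz \cite{Kato}, so (\ref{E:holder}) fails for $\min(t,1)$.

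In the Frobenius norm, neither regularity nor shrinkage is needed.

\begin{theorem}\label{T:frob}
{\rm\textbf{(Frobenius error bound)}} Let $f$ be quasi-concave, ${\rm rank}(L)\le r$ and $\epsilon\ge0$. If $\|X-L\|_2^2\le(1+\epsilon)\opt_2(X)^2$, then
\[
\|f(X)-f(L)\|_2^2\le(1+4\epsilon)\opt_2(f(X))^2 .
\]
No constant smaller than $4$ is valid for all roots $t^\theta$.
\end{theorem}

The proof is in Section \ref{S:frob}. Thus one successful run of a one-pass sketching algorithm on $X$ serves all quasi-concave functions at once, and $f$ may be chosen after the data have been discarded.

\begin{theorem}\label{T:schatten}
{\rm\textbf{(Schatten error bound)}} Let $f$ be admissible, ${\rm rank}(L)\le r$, $1\le p<\infty$ and $0\le\epsilon\le1$. If $\|X-L\|_p\le(1+\epsilon)\opt_p(X)$, then
\[
\|f(X)-f(L)\|_p\le\left(1+C\epsilon^{\min(1,2/p)}\right)\opt_p(f(X)).
\]
\end{theorem}

The proof is in Section \ref{S:schatten}. The weaker rate for $2<p<\infty$ cannot be repaired by shrinkage or by any other post-processing, even one that knows all singular values of $X$ and the exact error of $L$.

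\begin{theorem}\label{T:lower}
{\rm\textbf{(Lower bound)}} Fix $0<\theta<1$ and $1\le p\le\infty$. Put $\gamma=2/p$ if $2<p<\infty$, and $\gamma=1$ otherwise. There is $c=c(\theta,p)>0$ with the following property. For each $0<\epsilon\le1$ there are an integer $r$, a rank-$r$ matrix $L$, and matrices $X_+,X_-$ with equal singular values, such that
\[
\|X_+-L\|_p=\|X_--L\|_p\le(1+\epsilon)\opt_p(X_\pm),
\]
while every matrix $M$ of rank at most $r$ satisfies
\[
\max_\pm\big\|X_\pm\pw\theta-M\big\|_p\ge(1+c\epsilon^\gamma)\opt_p\big(X_\pm\pw\theta\big).
\]
\end{theorem}

The proof is in Section \ref{S:lower}. Finally, Theorem \ref{T:spec} gives the power scheme a guarantee of the kind intended in \cite{BRP}.

\begin{theorem}\label{T:power}
{\rm\textbf{(Error bound, corrected power scheme)}} Let $r\ge2$, $\ell=2r+1\le n$ and $\lambda_{r+1}>0$. The matrix $L$ in (\ref{E:new}) has rank at most $r$. It satisfies $\|X-L\|\le\delta^{1/(2q+1)}$ with probability at least $1-2^{-\ell}$, and
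\[
\mathbb E\,\delta^{1/(2q+1)}\le\left[9\lambda_{r+1}^{2q+1}+\frac{20}{\sqrt r}\Big(\sum_{i>r}\lambda_i^{2(2q+1)}\Big)^{1/2}\right]^{1/(2q+1)}.
\]
\end{theorem}

The proof is in Section \ref{S:powerproof}. The right side is at most $(9+20\sqrt{n/r})^{1/(2q+1)}\lambda_{r+1}$, which tends to the SVD error as $q$ grows. The projection method of \cite{HMT} has a bound of the same form but needs a product with $X$ itself. Scheme (\ref{E:new}) uses only $\tilde X$ and $\tilde X^T$.

\section{Proofs of error bounds}

We use standard facts from \cite{Bhatia}: interlacing, Ky Fan's minimum principle, pinching, and the H\"older, Young and rearrangement inequalities for traces. We also use Jensen's inequality $\tr\phi(V^TAV)\le\tr V^T\phi(A)V$, valid for convex $\phi$, symmetric $A$ and $V^TV=I$.

Theorems \ref{T:spec}--\ref{T:schatten} reduce to symmetric indefinite matrices. Put
\[
A=\begin{bmatrix}0&X\\X^T&0\end{bmatrix},\qquad B=\begin{bmatrix}0&L\\L^T&0\end{bmatrix},\qquad k=2r .
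\]
For odd $f$, the usual matrix function $f(A)$ has off-diagonal block $f(X)$. This dilation doubles the multiplicity of every nonzero singular value, so it preserves spectral norms and all error ratios. We therefore work with symmetric $d\times d$ matrices $A$ and $B$, for which $\opt_p$ refers to rank $k$.

\subsection{Proof of Theorem \ref{T:spec}}\label{S:spec}

As in \cite{AP}, we split $f$ at scale $\delta$ into a bounded part and a smooth part. The new point is to choose the split so that both estimates are attained at $t=\delta$. The smooth part is handled by the next lemma, which rests on the classical fact that inversion maps matrix balls to matrix balls.

\begin{lemma}\label{L:ball}
If $A,B$ are symmetric, $\|A-B\|\le\delta$ and $s>\delta$, then
\[
\left\|A(A^2+s^2I)^{-1}-B(B^2+\kappa_s^2I)^{-1}\right\|\le\frac{\delta}{\delta^2+s^2}.
\]
\end{lemma}

\begin{proof}
Put
\[
y=\frac{2s\delta^2}{s^2-\delta^2},\qquad\rho=\sqrt{\delta^2+y^2}=\delta\,\frac{s^2+\delta^2}{s^2-\delta^2},\qquad T=B+{\rm i}(s+y)I .
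\]
The matrix $T$ is normal. Since $(s+y)^2-\rho^2=\kappa_s^2$, we have $M:=T^*T-\rho^2I=B^2+\kappa_s^2I$. Also $\|A+{\rm i}sI-T\|=\|A-B-{\rm i}yI\|\le\rho$.

Let $x$ be a complex unit vector and $\xi=(A+{\rm i}sI)^{-1}x$. Then $\|x-T\xi\|^2\le\rho^2\|\xi\|^2$, that is, $\xi^*M\xi-2\,{\rm Re}\,\xi^*T^*x+1\le0$. Completing the square gives
\[
\left\|M^{1/2}\left(\xi-M^{-1}T^*x\right)\right\|^2\le x^*\left(TM^{-1}T^*-I\right)x=\rho^2x^*M^{-1}x .
\]
Because $M\succeq\kappa_s^2I$, it follows that
\[
\left\|(A+{\rm i}sI)^{-1}-M^{-1}T^*\right\|\le\frac{\rho}{\kappa_s^2}=\frac\delta{\delta^2+s^2}.
\]
Taking Hermitian parts proves the lemma.
\end{proof}

The bounded part is obtained by reflecting the weight $w$ about $s=\delta$.

\begin{lemma}\label{L:bounded}
The function
\[
\phi(t)=\int_0^\infty\frac t{t^2+s^2}\,w\left(\min(s,\delta^2/s)\right)ds
\]
satisfies $|\phi(t)|\le\phi(\delta)$ for all real $t$.
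\end{lemma}

\begin{proof}
As $w$ is nondecreasing, each nonempty superlevel set of the reflected weight is an interval with endpoints $\delta/\beta$ and $\delta\beta$, for some $1\le\beta\le\infty$. So for $t>0$, $\phi$ is a positive mixture of the functions
\[
\int_{\delta/\beta}^{\delta\beta}\frac{t\,ds}{t^2+s^2}=\arctan\frac{\beta-1/\beta}{t/\delta+\delta/t}.
\]
Each is nonnegative and is largest at $t=\delta$. Finally, $\phi$ is odd.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:spec}]
For $s>\delta$ let $v(s)=w(s)-w(\delta^2/s)\ge0$. Then
\[
f(t)=\phi(t)+\alpha t+\int_\delta^\infty\frac t{t^2+s^2}\,v(s)\,ds .
\]
Evaluate this at $A$ and subtract (\ref{E:shrink}) evaluated at $B$. Lemmas \ref{L:ball} and \ref{L:bounded} give
\[
\|f(A)-f_\delta(B)\|\le\phi(\delta)+\alpha\delta+\int_\delta^\infty\frac\delta{\delta^2+s^2}\,v(s)\,ds=f(\delta).
\]
The second assertion follows from $f((1+\epsilon)t)\le(1+\epsilon)f(t)$.
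\end{proof}

\subsection{Proof of Theorem \ref{T:frob}}\label{S:frob}

The following setup is shared with the next subsection. If $\lambda_{k+1}(A)=0$, the hypothesis forces $B=A$. Otherwise, with $\lambda=\lambda_{k+1}(A)$, divide $A$ and $B$ by $\lambda$ and replace $f$ by $f(\lambda t)/f(\lambda)$. This preserves both function classes, so we may assume
\[
\lambda_{k+1}(A)=1,\qquad f(1)=1 .
\]
Quasi-concavity then gives
\begin{equation}\label{E:order}
|t|\le|f(t)|\le1\quad(|t|\le1),\qquad1\le|f(t)|\le|t|\quad(|t|\ge1).
\end{equation}
Hence $F=f(A)$ has $\lambda_{k+1}(F)=1$ and $\opt_p(F)\ge\opt_p(A)$. We also have
\begin{equation}\label{E:lip}
|f(a)-f(b)|\le2\,\frac{f(a)}a\,|a-b|\qquad(|b|\le|a|,\ a\ne0).
\end{equation}
For $0\le b\le a$ this follows from $f(b)\ge bf(a)/a$. For $b<0<a$ it follows from $f(a)-f(b)\le2f(a)$ and $a\le a-b$. The factor $2f(a)/a$ is at most $2$ if $|a|\ge1$, and at most $4$ if $|a|\ge1/2$.

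Let $P$ be a rank-$k$ orthogonal projector whose range contains that of $B$, and let $P^\perp=I-P$. Then $BP^\perp=f(B)P^\perp=0$. Since $\opt_p(A)^p=d-k-\tr(I-|A|^p)_+$, we have
\begin{equation}\label{E:gap}
\tr\left(P^\perp|A|^p\right)-\opt_p(A)^p=\tr P^\perp(|A|^p-I)_++\tr P(I-|A|^p)_+ .
\end{equation}
The same identity holds for $F$.

\begin{proof}[Proof of Theorem \ref{T:frob}]
We expand in two eigenbases, as in the Hoffman--Wielandt argument used for Lipschitz bounds in \cite{ACP}. Let $(a_i,u_i)$ be the eigenpairs of $A$, and $(b_j,x_j)$ those of $B$ on ${\rm range}(P)$. By (\ref{E:gap}),
\[
\|A-B\|_2^2-\opt_2(A)^2=\tr P^\perp(A^2-I)_++\sum_{i,j}(u_i^Tx_j)^2\,\Gamma(a_i,b_j),
\]
where $\Gamma(a,b)=(a-b)^2+(1-a^2)_+$. The same formula holds for $F$ and $f(B)$, and by (\ref{E:order}) its first term is no larger. As $\opt_2(F)\ge\opt_2(A)$, it suffices to show $\Gamma(f(a),f(b))\le4\Gamma(a,b)$.

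If $\max(|a|,|b|)\ge1$, this follows from (\ref{E:order}) and (\ref{E:lip}). Otherwise $\Gamma(a,b)=1+b^2-2ab$, and likewise for $f(a),f(b)$. If $ab\le0$, then $\Gamma(a,b)\ge1$ and $\Gamma(f(a),f(b))\le4$. In the remaining case we may take $a,b>0$, and
\[
\Gamma(f(a),f(b))=(1-f(b))^2+2f(b)(1-f(a))\le(1-b)^2+2(1-a).
\]
This is at most $3\Gamma(a,b)$, since $\Gamma(a,b)\ge(1-b)^2$ and $\Gamma(a,b)\ge1-a^2\ge1-a$.

For sharpness take $X=I_n$, $r=1$ and $L=-\eta e_1e_1^T$. Both optimal squared errors equal $n-1$. The excess is $(1+\eta)^2$ before taking the root and $(1+\eta^\theta)^2$ after. Let $\theta\to0$ and then $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{T:schatten}}\label{S:schatten}

Keep the setup above, and let the orthonormal columns of $V$ span ${\rm range}(P^\perp)$. Put
\[
R=(A-B)P=AP-PB,\qquad S=(I-A^2)_+ .
\]
We split the excess $\cE=\|A-B\|_p^p-\opt_p(A)^p$ into two nonnegative parts,
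\[
\cE_0=\|AP^\perp\|_p^p-\opt_p(A)^p,\qquad\cE_1=\|A-B\|_p^p-\|AP^\perp\|_p^p .
\]
The first measures the choice of subspace and the second the fit within it. We shall prove
\begin{align}
\|F-f(B)\|_p^2&\le\opt_p(F)^2+C\cE^{2/p}&&(2\le p<\infty),\label{E:high}\\
\|F-f(B)\|_p^p&\le\opt_p(F)^p+C\cE&&(1\le p<2).\label{E:low}
\end{align}
These imply the theorem, because $\cE\le((1+\epsilon)^p-1)\opt_p(A)^p\le2^p\epsilon\,\opt_p(F)^p$.

Three lemmas are needed. The first isolates the singularity of $f$ at zero, and the second limits how many eigenvalues of $B$ lie near it.

\begin{lemma}\label{L:split}
An admissible $f$ with $f(1)=1$ is a sum $h+\psi$ of odd functions, where $|\psi|\le C$ and $\psi$ vanishes outside $[-\frac12,\frac12]$. Moreover, for symmetric $U,U',H$, any $T$ and any $p\ge1$,
\begin{align}
\|h(U)T-Th(U')\|_p&\le C\|UT-TU'\|_p,\label{E:first}\\
\|h(U+H)+h(U-H)-2h(U)\|_p&\le C\|H\|_{2p}^2 .\label{E:second}
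\end{align}
\end{lemma}

\begin{proof}
By Duhamel's formula and H\"older's inequality, the function ${\rm e}^{{\rm i}\sigma t}$ satisfies (\ref{E:first}) with constant $|\sigma|$ and (\ref{E:second}) with constant $\sigma^2$. From $f(1)=1$ we get $\alpha\le1$ and $w(1)\le\int_1^\infty w(s)s^{-2}ds\le2$. For $s\ge1$,
\[
\frac t{t^2+s^2}=\int_0^\infty{\rm e}^{-s\sigma}\sin(\sigma t)\,d\sigma,\qquad\int_0^\infty(\sigma+\sigma^2){\rm e}^{-s\sigma}d\sigma\le\frac3{s^2}.
\]
So the linear term and the part $s\ge1$ of (\ref{E:adm}) satisfy both estimates.

Let $f_*$ be the part $s<1$, so that $|f_*|\le\pi$. Fix a smooth even function $0\le\zeta\le1$ that is $0$ on $[-\frac14,\frac14]$ and $1$ outside $[-\frac12,\frac12]$. Put $\psi=(1-\zeta)f_*$. We have $|f_*^{(j)}(t)|\le2\,j!\,|t|^{-j-1}$, so $\zeta f_*$ and its first three derivatives have $L^2$ norm at most $C$. By Plancherel and Cauchy--Schwarz, $\int(1+\sigma^2)|\widehat{\zeta f_*}(\sigma)|\,d\sigma\le C$. Hence $\zeta f_*$ satisfies both estimates too.
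\end{proof}

\begin{lemma}\label{L:count}
Let $n_0$ be the number of eigenvalues of $B$ on ${\rm range}(P)$ that lie in $[-\frac12,\frac12]$. Then
\[
n_0\le\#\{i:\lambda_i(R)>\tfrac14\}+\#\{i:\lambda_i(PSP)>\tfrac14\}.
\]
\end{lemma}

\begin{proof}
Otherwise the span of the corresponding eigenvectors contains a unit vector $x$ with $\|Rx\|\le\frac14$ and $x^TSx\le\frac14$. Then $\|Ax\|\le\|Bx\|+\|Rx\|\le\frac34$. This contradicts $\|Ax\|^2\ge1-x^TSx\ge\frac34$.
\end{proof}

The third lemma describes $\cE_1$ up to constants. It uses the representation
\begin{equation}\label{E:logdet}
\|M\|_p^p=c_p\int_0^\infty\log\det\left(I+MM^T/\mu\right)\mu^{p/2-1}d\mu\qquad(0<p<2),
\end{equation}
with $c_p>0$, which follows by rescaling $\mu$ for each singular value.

\begin{lemma}\label{L:block}
Let $1\le p<2$. For a symmetric matrix $M=\begin{bmatrix}Z&Y^T\\Y&D\end{bmatrix}$, put
\[
\Delta(M)=\|M\|_p^p-\|[Y\ D]\|_p^p,\qquad\Psi(M)=\|[Y\ D]\|_p^p-\|D\|_p^p .
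\]
Then $\Psi\le\Delta$, $\|Z\|_p^p\le2\Delta$, and $\Delta\le2\|Z\|_p^p+7\Psi$.
\end{lemma}

\begin{proof}
Let $M_1,M_2$ be the block columns of $M$ and $W=M_2M_2^T$. By (\ref{E:logdet}), $\Delta$ and $\Psi$ are integrals, against the same positive measure, of
\[
\log\det\left(I+M_1^T(W+\mu I)^{-1}M_1\right)\quad\text{and}\quad\log\det\left(I+Y^T(D^2+\mu I)^{-1}Y\right).
\]
The lower right block of $W$ is $D^2$. The block inverse formula therefore gives $(W+\mu I)^{-1}\succeq0\oplus(D^2+\mu I)^{-1}$, and so $\Psi\le\Delta$. Pinching gives $\|Z\|_p^p\le\|M\|_p^p-\|D\|_p^p=\Delta+\Psi\le2\Delta$.

For the last bound write
\[
M=\frac12\begin{bmatrix}2Z&0\\0&D\end{bmatrix}+\frac14\begin{bmatrix}0&0\\4Y&D\end{bmatrix}+\frac14\begin{bmatrix}0&4Y^T\\0&D\end{bmatrix}.
\]
The function $u\mapsto\tr(D^2+uYY^T)^{p/2}$ is concave, so $\|[4Y\ D]\|_p^p\le\|D\|_p^p+16\Psi$. Convexity of $\|\cdot\|_p^p$ now gives $\Delta+\Psi\le2\|Z\|_p^p+8\Psi$.
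\end{proof}

\begin{proof}[Proof of (\ref{E:high})]
We use McCarthy's inequality \cite{McCarthy}: if $U,U'\succeq0$ and $p\ge2$, then $\tr(U+U')^{p/2}\ge\tr U^{p/2}+\tr{U'}^{p/2}$. Applied to $(A-B)^2=AP^\perp A+RR^T$, it gives $\|R\|_p^p\le\cE_1$.

Write $A^2=I-S+K$ with $K=(A^2-I)_+$. Let $\Lambda_2$ be the diagonal matrix of the $d-k$ smallest singular values of $A$, with eigenvectors $U_2$. Put $J=(I-\Lambda_2^2)^{1/2}U_2^T$, so that $S=J^TJ$. Since $JV$ is square, $V^T(I-S)V$ has the same eigenvalues as $I-JP^\perp J^T=\Lambda_2^2+JPJ^T$. Thus, for some orthogonal matrix $O$,
\begin{equation}\label{E:three}
V^TA^2V=O\Lambda_2^2O^T+OJPJ^TO^T+V^TKV .
\end{equation}
The middle term has the same nonzero eigenvalues as $PSP$. McCarthy's inequality gives
\[
\|PSP\|_{p/2}^{p/2}+\|V^TKV\|_{p/2}^{p/2}\le\cE_0 .
\]
Identity (\ref{E:three}) also holds for $F$. By (\ref{E:order}), the matrices that replace $S$ and $K$ are no larger in the semidefinite order. The triangle inequality for $\|\cdot\|_{p/2}$ then yields
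\[
\|FP^\perp\|_p^2\le\opt_p(F)^2+2\cE^{2/p}.
\]

Next, $(F-f(B))P=[h(A)P-Ph(B)]+\psi(A)P-\psi(B)$. The first term has norm at most $C\|R\|_p$ by (\ref{E:first}). The second has norm at most $C\|PSP\|_{p/2}^{1/2}$, because $\psi(A)^2\preceq CS$. The third has norm at most $Cn_0^{1/p}$, and Lemma \ref{L:count} gives $n_0\le4^p\cE_1+2^p\cE_0$. Hence $\|(F-f(B))P\|_p\le C\cE^{1/p}$. One more triangle inequality for $\|\cdot\|_{p/2}$ gives
\[
\|F-f(B)\|_p^2\le\|FP^\perp\|_p^2+\|(F-f(B))P\|_p^2\le\opt_p(F)^2+C\cE^{2/p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (\ref{E:low})]
The constant will not depend on $p$, so by continuity we may assume $1<p<2$. Partition all matrices along ${\rm range}(P)\oplus{\rm range}(P^\perp)$. The blocks of $A-B$ are $Z=A_{11}-B_{11}$, $Y=A_{21}$ and $D=A_{22}$, and $\Delta(A-B)=\cE_1$.

\emph{Step 1: consequences of a small excess.} We claim that
\begin{equation}\label{E:small}
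\|Z\|_p^p\le2\cE,\qquad\tr PS\le2\cE,\qquad\sum_j\min(y_j^2,y_j^p)\le4\cE,
\end{equation}
where $y_1\ge y_2\ge\cdots$ are the singular values of $Y$, padded with zeros.

The first bound is in Lemma \ref{L:block}. For the second, Jensen's inequality gives $\|AP^\perp\|_p^p\ge\tr(P^\perp|A|^p)$. Now use (\ref{E:gap}) and $(1-a^2)_+\le2(1-|a|^p)_+$.

For the third, let $N=YY^T+D^2=V^TA^2V$ have eigenvalues $\nu_1^2\ge\nu_2^2\ge\cdots$. Then $\nu_j\ge y_j$ and $\nu_j\ge\lambda_{k+j}(A)$, while $\lambda_{k+j}(A)\le1$. Therefore
\[
\sum_{\nu_j>2}y_j^p\le\sum_{\nu_j>2}2(\nu_j^p-1)\le2\cE_0 .
\]
For $\eta>0$, concavity of the trace function and the rearrangement inequality give
\begin{align*}
\tr(N+\eta I)^{p/2}-\tr(D^2+\eta I)^{p/2}&\ge\frac p2\tr\left[YY^T(N+\eta I)^{p/2-1}\right]\\
&\ge\frac p2\sum_jy_j^2(\nu_j^2+\eta)^{p/2-1}.
\end{align*}
Letting $\eta\to0$ yields $\frac14\sum_{\nu_j\le2}y_j^2\le\Psi(A-B)\le\cE_1$. This proves (\ref{E:small}).

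Split the SVD of $Y$ as $Y=Y'+Y''$, where $Y'$ carries the singular values above $1$. Then
\begin{equation}\label{E:Y}
\|Y'\|_p^p+\|Y''\|_2^2\le4\cE,\qquad\|Y'\|_1\le\|Y'\|_p^p,\qquad\|Y''\|\le1 .
\end{equation}

\emph{Step 2: the subspace is as good for $F$ as for $A$.} Express $V$ in an eigenbasis of $A$, ordered by singular value. By (\ref{E:logdet}) and the Cauchy--Binet formula,
\[
\cE_0=c_p\int_0^\infty\log\Bigg(\sum_{|\mathcal I|=d-k}\det(V_{\mathcal I})^2\,
\frac{\prod_{i\in\mathcal I,\,i\le k}(\lambda_i^2+\mu)}{\prod_{i\notin\mathcal I,\,i>k}(\lambda_i^2+\mu)}\Bigg)\mu^{p/2-1}d\mu,
\]
where $\lambda_i=\lambda_i(A)$ and $V_{\mathcal I}$ is the submatrix with rows in $\mathcal I$. By (\ref{E:order}), replacing $\lambda_i$ with $f(\lambda_i)$ cannot increase a numerator or decrease a denominator. Hence
\begin{equation}\label{E:step2}
\|FP^\perp\|_p^p-\opt_p(F)^p\le\cE_0 .
\end{equation}

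\emph{Step 3: the off-diagonal block.} Let $\tau(t)=\max(-1,\min(t,1))$. Put $\bar f=f\circ\tau$, $g=\sgn(\bar f)|\bar f|^{p-1}$ and $p'=p/(p-1)$. Young's inequality gives
\[
\|F_{22}\|_p^p\ge p\tr\left(F_{22}\,g(A)_{22}\right)-(p-1)\|g(A)_{22}\|_{p'}^{p'}.
\]
Let $\Theta=\tr(P^\perp|\bar f(A)|^p)$. Jensen's inequality gives $\|g(A)_{22}\|_{p'}^{p'}\le\Theta$. Since $fg\ge|\bar f|^p$, we also have $\tr(F_{22}\,g(A)_{22})\ge\Theta-\langle F_{21},g(A)_{21}\rangle$, with the trace inner product. Ky Fan's principle gives $\Theta\ge\opt_p(F)^p$. Consequently
\begin{equation}\label{E:F22}
\|F_{22}\|_p^p\ge\opt_p(F)^p-p\,\langle F_{21},g(A)_{21}\rangle .
\end{equation}

Let $P_{ij}$ be the entries of $P$ in an eigenbasis of $A$, with eigenvalues $a_i$. Since $\sum_jP_{ij}^2=P_{ii}$, any two real functions $\phi_1,\phi_2$ satisfy
\begin{equation}\label{E:form}
\langle\phi_1(A)_{21},\phi_2(A)_{21}\rangle=\frac12\sum_{i,j}P_{ij}^2\,[\phi_1(a_i)-\phi_1(a_j)]\,[\phi_2(a_i)-\phi_2(a_j)].
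\end{equation}
Put $\Xi=\langle Y,\tau(A)_{21}\rangle$. As $\tau$ is nondecreasing and $1$-Lipschitz, (\ref{E:form}) shows $\|\tau(A)_{21}\|_2^2\le\Xi$. Also $\|\tau(A)_{21}\|\le1$. Thus $\Xi\le\|Y'\|_1+\frac12\|Y''\|_2^2+\frac12\Xi$, and (\ref{E:Y}) gives $\Xi\le8\cE$.

The function $\sgn(f)|f|^{p-1}$ is quasi-concave and equals $1$ at $1$, so (\ref{E:lip}) applies to it as well as to $f$. If $\max(|a|,|b|)\ge\frac12$, we obtain
\[
[f(a)-f(b)]\,[g(a)-g(b)]\le16\,(a-b)\,[\tau(a)-\tau(b)].
\]
Otherwise the left side is at most $4$. By (\ref{E:form}) and (\ref{E:small}),
\[
\langle F_{21},g(A)_{21}\rangle\le16\,\Xi+2\sum_{|a_i|<1/2}P_{ii}\le16\,\Xi+3\tr PS\le C\cE .
\]
Together with (\ref{E:step2}) and (\ref{E:F22}), this gives
\begin{equation}\label{E:step3}
\Psi(F-f(B))=\|FP^\perp\|_p^p-\|F_{22}\|_p^p\le C\cE .
\end{equation}

\emph{Step 4: the leading block.} Write $A=A_0+H'+H''$, where $A_0=A_{11}\oplus A_{22}$ and $H',H''$ are the symmetric off-diagonal matrices with lower left blocks $Y',Y''$. Conjugation by $2P-I$ shows that $h(A_0+H'')$ and $h(A_0-H'')$ have the same leading block. So $H''$ affects that block only to second order, and (\ref{E:first}) and (\ref{E:second}) give
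\[
\|h(A)_{11}-h(B_{11})\|_p\le C\left(\|H'\|_p+\|H''\|_{2p}^2+\|Z\|_p\right)\le C\cE^{1/p}.
\]
Here we used (\ref{E:small}), (\ref{E:Y}) and $\|H''\|_{2p}^{2p}\le2\|Y''\|_2^2$.

By Jensen's inequality, $\|\psi(A)_{11}\|_p^p\le\tr(P|\psi(A)|^p)\le C\tr PS\le C\cE$. The nonzero blocks of $R$ are $Z$ and $Y$, so Lemma \ref{L:count} and (\ref{E:small}) give
\[
n_0\le\#\{i:\lambda_i(Z)>\tfrac18\}+\#\{j:y_j>\tfrac18\}+4\tr PS\le C\cE .
\]
Thus $\|\psi(B)\|_p^p\le C\cE$, and altogether
\begin{equation}\label{E:step4}
\|F_{11}-f(B_{11})\|_p^p\le C\cE .
\end{equation}

Finally, $\|F-f(B)\|_p^p=\|FP^\perp\|_p^p+\Delta(F-f(B))$. The first term is bounded by (\ref{E:step2}). The second is at most $C\cE$ by Lemma \ref{L:block}, (\ref{E:step3}) and (\ref{E:step4}). This proves (\ref{E:low}), and with it Theorem \ref{T:schatten}.
\end{proof}

\subsection{Proof of Theorem \ref{T:lower}}\label{S:lower}

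\begin{proof}
Let $a=2^{1/\theta}$, $0<b\le1$ and $0<\varphi\le\frac12$. Let $T_\pm$ be the upper triangular $2\times2$ matrix with positive diagonal, singular values $a$ and $b$, and leading right singular vector $(\cos\varphi,\pm\sin\varphi)$. The two matrices have the same first column. Their second columns have the same squared length, which is at most $b^2+a^2\varphi^2$.

Let $X_\pm=[1]\oplus T_\pm\oplus\cdots\oplus T_\pm$, with $r$ copies of $T_\pm$. Let $L$ keep the first column of each copy and vanish elsewhere. The trailing singular values of $X_\pm$ are $1,b,\dots,b$. The nonzero singular values of $X_\pm-L$ are $1$ and $r$ equal numbers, each at most $(b^2+a^2\varphi^2)^{1/2}$.

Given $M$, choose a rank-$r$ orthogonal projector $P$ with $MP=M$. Let $Q_\pm$ project onto the leading $r$ right singular vectors of $X_\pm$. Then $\|Q_+-Q_-\|_2^2=2r\sin^22\varphi$. So for one of the two signs,
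\[
\tr(P^\perp Q_\pm)=\tfrac12\|P-Q_\pm\|_2^2\ge\tfrac14r\varphi^2 .
\]
Fix that sign and put $F=X_\pm\pw\theta$. Its singular values are $2$ ($r$ times), $1$, and $b^\theta$ ($r$ times). Let $\nu=(\nu_1,\dots,\nu_{r+1})$ list the nonzero singular values of $FP^\perp$. Then $\|F-M\|_p\ge\|\nu\|_p$ and $\nu_j\ge\lambda_{r+j}(F)$. Identity (\ref{E:gap}) for $(F^TF)^{1/2}$, with exponent $2$, gives
\begin{equation}\label{E:nu}
\sum_j\left(\nu_j^2-\lambda_{r+j}(F)^2\right)\ge3\tr(P^\perp Q_\pm)\ge\tfrac34r\varphi^2 .
\end{equation}

For $\gamma=1$, take $r=1$, $b=1$ and $\varphi=\sqrt\epsilon/a$. Then $L$ is within $1+\epsilon$ of optimal in every Schatten norm. By (\ref{E:nu}), $\nu_1^2\ge1+\frac38\varphi^2$, and $\nu_2\ge1$. Hence $\|\nu\|_p/\opt_p(F)\ge(\nu_1+\nu_2)/2\ge1+c\epsilon$.

For $2<p<\infty$, take $b=r^{-1/(\theta p)}$ and $2a\varphi=(\epsilon/r)^{1/p}$. Since $\theta<1$, we have $b\le a\varphi$ for large $r$. Then $\|X_\pm-L\|_p^p\le1+\epsilon$, while $\opt_p(X_\pm)\ge1$. On the other hand $\opt_p(F)^p=2$, and (\ref{E:nu}) with the convexity of $t^{p/2}$ gives
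\[
\|\nu\|_p^p-2\ge\frac p2\,b^{\theta(p-2)}\cdot\frac34r\varphi^2=\frac{3p}{32a^2}\,\epsilon^{2/p}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{T:power}}\label{S:powerproof}

We quote Theorem 9.1 and Propositions 10.1 and 10.2 of \cite{HMT}, in the form needed here.

\begin{proposition}\label{P:hmt}
(a) Split the SVD of a matrix $M$ after $r$ terms, with singular values $\Sigma_1,\Sigma_2$ and right singular vectors $V_1,V_2$. Put $\Omega_i=V_i^T\Omega$, and let $\mathcal P$ project orthogonally onto ${\rm range}(M\Omega)$. If $\Omega_1$ has full row rank, then for $p\in\{2,\infty\}$,
\[
\|(I-\mathcal P)M\|_p^2\le\|\Sigma_2\|_p^2+\|\Sigma_2\Omega_2\Omega_1^\dagger\|_p^2 .
\]
(b) For fixed $S,T$ and standard Gaussian $G$, we have $\mathbb E\|SGT\|_2^2=\|S\|_2^2\|T\|_2^2$ and $\mathbb E\|SGT\|\le\|S\|\|T\|_2+\|S\|_2\|T\|$.

\noindent(c) An $r\times(2r+1)$ standard Gaussian matrix $G$ with $r\ge2$ satisfies $\mathbb E\|G^\dagger\|_2^2=1$ and $\mathbb E\|G^\dagger\|\le{\rm e}\sqrt{2r+1}/(r+1)\le4/\sqrt r$.
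\end{proposition}

\begin{proof}[Proof of Theorem \ref{T:power}]
Put $E=\tilde X-\tilde L$. Given $G$, the quantity $\|EG'\|^2$ is at least $\|E\|^2$ times a $\chi^2_\ell$ variable. The Chernoff bound gives $\Pr\{\chi^2_\ell\le\ell/16\}\le({\rm e}/16)^{\ell/2}\le2^{-\ell}$. Outside this event,
\[
\|\tilde X-[\tilde L]_r\|\le\|E\|+\lambda_{r+1}(\tilde L)\le\delta,
\]
and Theorem \ref{T:spec} gives $\|X-L\|\le\delta^\theta$.

Let $\tilde\Lambda_1,\tilde\Lambda_2$ hold the leading $r$ and the remaining singular values of $\tilde X$. Apply Proposition \ref{P:hmt}(a) with $M=\tilde X^T$ and $\Omega=\tilde XG$, as in \cite{BRP}. Then $\Omega_i=\tilde\Lambda_iG_i$ for independent standard Gaussian $G_1,G_2$, so for $p\in\{2,\infty\}$,
\[
\|E\|_p^2\le\|\tilde\Lambda_2\|_p^2+\|\tilde\Lambda_2^2G_2G_1^\dagger\tilde\Lambda_1^{-1}\|_p^2\le\|\tilde\Lambda_2\|_p^2+\|\tilde\Lambda_2G_2G_1^\dagger\|_p^2 .
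\]
Parts (b) and (c) give $\mathbb E\|E\|\le2\|\tilde\Lambda_2\|+4\|\tilde\Lambda_2\|_2/\sqrt r$ and $\mathbb E\|E\|_2\le\sqrt2\,\|\tilde\Lambda_2\|_2$. By (\ref{E:proj}), $\lambda_{r+1}(\tilde L)\le\|\tilde\Lambda_2\|$. Using (b) once more,
\[
\mathbb E\,\delta\le4\,\mathbb E\|E\|+\frac4{\sqrt\ell}\,\mathbb E\|E\|_2+\|\tilde\Lambda_2\|\le9\|\tilde\Lambda_2\|+\frac{20}{\sqrt r}\|\tilde\Lambda_2\|_2 .
\]
The theorem follows from $\mathbb E\,\delta^\theta\le(\mathbb E\,\delta)^\theta$.
\end{proof}

\section{Case Study}\label{S:case}

We report no numerical experiments. Instead we work out two examples showing that the plain root fails in the spectral norm.

First take $X=I_2$ and $L=\epsilon e_1e_2^T$, which is within $1+\epsilon$ of optimal. For $t\ge0$ we have $\|I_2-te_1e_2^T\|=t/2+\sqrt{1+t^2/4}$. So the plain root has error at least $1+\epsilon^\theta/2$, and this error tends to the golden ratio as $\theta\to0$. The shrunken root with $\delta=1+\epsilon$ has error at most $(1+\epsilon)^\theta$.

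The same configuration arises with high probability in the uncorrected power scheme, whatever the oversampling.

\begin{proposition}\label{P:golden}
Fix $\ell\ge r\ge1$ and $\eta>0$. There is $n$ such that, for all sufficiently large $q$, the following holds for the $n\times n$ matrix $X={\rm diag}(n^{\theta/5},1,\dots,1)$, where $\theta=1/(2q+1)$. With probability at least $1-\eta$, the matrix $\tilde L$ in (\ref{E:proj}) satisfies
\[
\big\|X-\tilde L\pw\theta\big\|\ge\left(\frac{1+\sqrt5}2-\eta\right)\lambda_{r+1}.
\]
\end{proposition}

\begin{proof}
Here $\lambda_{r+1}=1$, and $\tilde X={\rm diag}(a,1,\dots,1)$ with $a=n^{1/5}$ does not depend on $q$. Let $P_0$ project onto ${\rm range}(G)\cap e_1^\perp$. The rest of ${\rm range}(G)$ is spanned by $te_1+v$, where $t>0$ and $v$ is a unit vector orthogonal to $e_1$ and to ${\rm range}(P_0)$. The squared length of the projection of $e_1$ onto ${\rm range}(G)$ is $t^2/(1+t^2)$. It has the ${\rm Beta}(\frac\ell2,\frac{n-\ell}2)$ distribution, so $nt^2$ converges in law to $\chi^2_\ell$.

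Let $x$ and $y$ be the unit vectors along $a^3te_1+v$ and $a^2te_1+v$. By (\ref{E:proj}), $\tilde L=P_0+\beta xy^T$ with $1\le\beta\le a$. Hence $\tilde L\pw\theta=P_0+\beta^\theta xy^T$.

As $n\to\infty$, we have $a^2t\to0$ and $a^3t\to\infty$ in probability, so $x-e_1\to0$ and $y-v\to0$. The norm of $I-xy^T$ on ${\rm span}(e_1,v)$ therefore tends to $(1+\sqrt5)/2$ in probability. On this plane, $X-\tilde L\pw\theta$ differs from $I-xy^T$ by at most $2(a^\theta-1)$ in norm. Fix a large $n$ and then take $q$ large.
\end{proof}

The error bounds in Theorems 2 and 4 of \cite{BRP} are $(2q+1)$-th roots of quantities that depend only on $\tilde X$ and $G$. In this example they tend to $1$ as $q\to\infty$, so both theorems are false as stated. Since $\|X\|\to1$ as well, the uncorrected output is worse than the zero matrix.

\section{Conclusion}

A nearly optimal low-rank approximation of an arbitrary matrix yields one for each of its admissible functions, whichever algorithm produced it. The relative excess error passes through linearly for $1\le p\le2$ and with exponent $2/p$ for $2<p<\infty$. In the spectral norm it passes through with no loss, provided an error bound $\delta$ is known and the singular values are shrunk accordingly. These exponents are optimal, and the shrinkage repairs the BRP power scheme. We have not tried to optimize the absolute constant in Theorem \ref{T:schatten}.

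\end{document}
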